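# Sharp Root-N Conditions and Minimax Rates for Clipped Disparity Estimation in Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Welz (2024) proves that a clipped minimum disparity estimator is asymptotically normal on a fixed finite table, provided that no population residual equals the clipping constant. I determine how far this result extends to large and countably infinite tables. The setting is a smooth model of fixed dimension whose population loss grows quadratically around an interior minimum. The negative results also require quantitative identifiability and a clipping constant above one. Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the norms of the cell scores, weighted by the square roots of the cell probabilities. The original estimator is root-$N$ consistent under every admissible contamination if and only if $\sum_k a_{(k)}$ is finite at the estimand. Some estimator is uniformly root-$N$ consistent if and only if $\sum_k a_{(k)}/\sqrt{\log(ek)}$ is bounded on the parameter space. I construct such an estimator and show that, when no residual equals the clipping constant, it has the original Gaussian limit. Whether or not either series converges, it attains the minimax risk up to a constant at every sample size.

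KEYWORDS: Model misspecification, minimum disparity estimation, sparse tables, minimax risk

JEL CODES: C13, C18, C35.

## 1 Introduction

Count variables and long questionnaires produce tables with many cells, most of which are rarely observed. Welz (2024) fits models to categorical data by minimizing a disparity, due to Ruckstuhl & Welsh (2001), that clips the ratio of observed to fitted cell probabilities at a constant $c$. His Theorem 2 states that this plug-in estimator is asymptotically normal around its population counterpart. It requires a fixed finite table without *ties*, that is, without cells whose population ratio equals $c$.

The latest version of that theorem (Welz, 2026, Theorem 2) admits countable tables and other disparities. It still excludes ties. It also assumes that the empirical Hessian converges uniformly and that the Taylor remainder, summed over all cells, is negligible (Conditions C.8 and C.12). Both conditions involve the unknown contamination. It therefore remains to be decided for which *models* the conclusion holds under arbitrary contamination, and whether another estimator does better.

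I answer both questions for smooth models of fixed dimension and for sampling distributions whose loss grows quadratically around an interior minimum. The converse statements additionally assume $c>1$ and quantitative identifiability.

1. The plug-in estimator is root-$N$ consistent under every such contamination exactly when a series determined by the model converges. Ties are allowed, and the limit law is given whenever a limiting criterion has a unique minimizer (Theorem 1).
2. A new estimator of the same estimand has the same Gaussian limit, at distributions without ties, under a strictly weaker series condition. It also obeys a finite-sample risk bound that needs neither a series condition nor the absence of ties (Theorem 2).
3. No estimator improves on this risk bound by more than a constant, at any sample size and any fixed positive degree of contamination. Hence the weaker series condition is necessary and sufficient for uniform root-$N$ estimation (Theorem 3).

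Square-root summability has long served as a sufficient condition for normality of smooth disparity estimators (Simpson, 1987; Lindsay, 1994). Recent sufficient conditions for related estimators appear in Roy et al. (2026) and Wei et al. (2026). Non-Gaussian limits at ties were found by Ruckstuhl & Welsh (2001) in the binomial model.

The paper also draws on the estimation of nonsmooth functionals. Estimating a smooth approximation without bias, and proving optimality with two nearly indistinguishable priors, are ideas of Lepski et al. (1999) and Cai & Low (2011). The closest work is Jiao et al. (2018), who build on Valiant & Valiant (2011). They show that the $\ell^1$ distance to a known density $q$ on $m$ cells has minimax rate $\sum_z\min\{q_z,\sqrt{q_z/(N\log N)}\}$ when
$$\log m\lesssim\log N\lesssim\log\sum_z\min\{\sqrt{q_z},q_z\sqrt{N\log N}\}.$$
That regime excludes infinite tables and the root-$N$ boundary. To reach both, I let the amount of smoothing depend on the rank of a cell rather than on $N$. In addition, the estimand here is defined implicitly, the lower bound must respect the contamination model, and the asymptotic variance must be preserved.

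Section 2 sets up the problem, Section 3 presents the estimator and the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

I write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $x_+=\max\{x,0\}$, and $\ell_k=\log(ek)$.

## 2 Setup and modeling framework

### 2.1 Notation

Let $\mathcal Z$ be a finite or countably infinite set of cells. A model assigns a density $p(\theta)=(p_z(\theta))_{z\in\mathcal Z}$ to each $\theta\in\Theta\subset\mathbb R^d$. Put
$$s_z(\theta)=\nabla\log p_z(\theta),\qquad a_z(\theta)=\|s_z(\theta)\|\sqrt{p_z(\theta)}.$$
I drop the argument $\theta$ when it is clear. With $a_{(k)}$ the $k$-th largest of the $a_z$, define
$$\Lambda(\theta)=\sum_k\frac{a_{(k)}}{\sqrt{\ell_k}},\qquad r_N(\theta)=\sup\sum_{k=1}^n\|s_{z_k}\|\min\left\{p_{z_k},\sqrt{\frac{p_{z_k}}{N\ell_k}}\right\},\tag{1}$$
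where the supremum is over all finite lists $z_1,\dots,z_n$ of distinct cells. Let $\Lambda^*$ and $r_N^*$ be the suprema of these quantities over $\Theta$. By monotone convergence and the rearrangement inequality,
$$\sqrt N r_N(\theta)\uparrow\Lambda(\theta),\qquad\sqrt N r_N^*\uparrow\Lambda^*.\tag{2}$$

### 2.2 Model misspecification

The data are $N$ independent draws from a density $f$ on $\mathcal Z$, with relative frequencies $\hat f=(\hat f_z)$. The density $f$ need not belong to the model. The leading case is the mixture of Huber (1964),
$$f=(1-\varepsilon)p(\theta_*)+\varepsilon h,\tag{3}$$
where $\theta_*\in\Theta$ and $h$ is an arbitrary density.

## 3 Methodology

### 3.1 The plug-in estimator

Let $\rho(x)=x\log x$ for $x\le c$ and $\rho(x)=x(\log c+1)-c$ for $x>c$. The constant $-c$ makes $\rho$ continuous. It is missing from equation (9) of Welz (2024), but it is implied by the gradient used there. The loss and its negative gradient are
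$$L(\theta,f)=\sum_z p_z\,\rho(f_z/p_z),\qquad G(\theta,f)=\sum_z s_z\min\{f_z,cp_z\}.$$
The plug-in estimator $\hat\theta_N$ is any minimizer of $L(\cdot,\hat f)$ over $\Theta$.

Near a tie, $\min\{\hat f_z,cp_z\}$ has a bias of order $\min\{p_z,\sqrt{p_z/N}\}$. These biases can accumulate over cells.

### 3.2 Proposed estimator

The estimator is built in three steps.

**Step 1: estimating the gradient.** Fix an even, real, infinitely differentiable function $\psi$ that is supported on $[-1,1]$ and has $\psi(0)=1$. With $\sigma_k^2=\ell_k/2$, define
$$D_k(u)=\frac1{2\pi}\int e^{iut}\psi(t/\sigma_k)e^{t^2/2}\,dt,\qquad\varphi_\tau(y)=\min\{y^2,\tau^2\},\qquad g_{\tau,k}=\varphi_\tau*D_k.$$
The function $D_k$ is a deconvolution kernel in the sense of Stefanski & Carroll (1990).

Given $\theta$, rank the finitely many cells with $p_z\ge N^{-2}$ in decreasing order of
$$\beta_z=\|s_z\|\min\{p_z,\sqrt{p_z/N}\},$$
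ordering equal values by a fixed rule. Let $k_z$ be the rank of $z$. Call a ranked cell *active* if $Np_z\ell_{k_z}\ge1$, and put $\tau_z=\sqrt{Ncp_z}$.

Let $N'$ be an independent Poisson$(N/2)$ variable. On $\{N'\le N\}$, let $X_z$ count cell $z$ among the first $N'$ observations. Let $Y_z$ be the square root of a chi-square variable with $2X_z+1$ degrees of freedom, drawn independently across cells. Set
$$\hat G(\theta)=\frac1N\sum_{z\text{ active}}s_z\,\mathbb E\big[g_{\tau_z,k_z}(Y_z)\mid\hat f,\ N'\le N\big].\tag{4}$$
The auxiliary randomness is averaged out, so $\hat G$ is a function of the table.

The construction rests on the classical Poisson mixture representation of the noncentral chi-square law (see Baringhaus & Grübel, 2022). If $X\sim\text{Poisson}(\mu^2/2)$ and $Y^2\mid X\sim\chi^2_{2X+1}$ with $Y\ge0$, then
$$Y\overset{d}{=}|\mu+\xi|,\qquad\xi\sim\mathrm N(0,1).\tag{5}$$

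**Step 2: a preliminary estimate.** Let $\mathcal G$ be a maximal $r_N^*$-separated subset of $\Theta$. For distinct $\theta,\theta'\in\mathcal G$, put
$$\hat\Delta(\theta,\theta')=\int_0^1\frac{(\theta'-\theta)^\top}{\|\theta'-\theta\|}\hat G\big(\theta+u(\theta'-\theta)\big)\,du,$$
and set $\hat\Delta(\theta,\theta)=0$. Let $\bar\theta_N$ minimize $\max_{\theta'\in\mathcal G}\hat\Delta(\theta,\theta')$ over $\theta\in\mathcal G$. This is a selection by pairwise comparisons, in the spirit of Birgé (2006).

**Step 3: a Newton update.** Define
$$M(\theta,f)=\sum_z\Big(\mathbb 1\{f_z<cp_z\}f_zs_zs_z^\top-\min\{f_z/p_z,c\}\nabla^2p_z\Big).$$
For a constant $\kappa>0$, let $\hat M$ be $M(\bar\theta_N,\hat f)$ with all eigenvalues below $\kappa$ raised to $\kappa$. The proposed estimator is
$$\tilde\theta_N=\bar\theta_N+\hat M^{-1}\hat G(\bar\theta_N).$$
Updating a discretized preliminary estimate is Le Cam's device (Van der Vaart, 1998, Section 5.7).

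### 3.3 Estimand

Let $\mathcal F_\kappa$ be the set of densities $f$ for which an interior point $\theta_0=\theta_0(f)$ of $\Theta$ satisfies
$$L(\theta,f)-L(\theta_0,f)\ge\kappa\|\theta-\theta_0\|^2\quad\text{for all }\theta\in\Theta.\tag{6}$$
Thus $\theta_0$ is the estimand of Welz (2024). I take $\mathcal F_\kappa$ to be nonempty, which implies $r_N^*>0$. Let $\mathcal F_\kappa(\varepsilon)$ consist of its members of the form (3).

The sets of unclipped and tied cells are
$$\mathcal A=\{z:f_z<cp_z(\theta_0)\},\qquad\mathcal T=\{z:f_z=cp_z(\theta_0)\}.$$
Put $U(\theta,f)=\operatorname{Var}_{Z\sim f}[s_Z\mathbb 1\{f_Z<cp_Z\}]$ and $\Sigma=M^{-1}UM^{-1}$. When $\mathcal T=\emptyset$, $\Sigma(\theta_0,f)$ is the covariance matrix in Theorem 2 of Welz (2024).

### 3.4 Assumptions

**Assumption Set A.** *For a constant $K\ge1$:*

- **A.1** $1\le c<\infty$.
- **A.2** $\Theta$ *is compact and convex, and contains a ball of radius* $1/K$.
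- **A.3** *Each $p_z$ is positive and twice continuously differentiable on an open set containing $\Theta$.*
- **A.4** $\sum_zp_z\big(\|s_z\|^4+\|\nabla^2p_z/p_z\|^2\big)\le K$ *on* $\Theta$.
- **A.5** $c>1$, *and* $\|p(\theta)-p(\theta')\|_1\ge\|\theta-\theta'\|/K$ *on* $\Theta$.

These assumptions concern only the model and the tuning constant. On a finite table, A.4 follows from A.2 and A.3 for large $K$. Among the theorems, only the negative results use A.5. Convexity of $\Theta$ and continuity of the second derivatives are additional to the assumptions of Welz (2024). The latter is also assumed in Welz (2026).

Condition (6) holds for some $\kappa$ whenever the minimizer is unique and interior, there are no ties, and $M(\theta_0,f)$ is invertible. This follows from Lemma 1 and compactness, and it is the setting of the original theorem. Under Assumption Set A, Lemma 4 moreover supplies a constant $\kappa_0=\kappa_0(c,d,K)>0$ with the following property. For interior $\theta_*$ and small $\varepsilon$, the mixture (3) lies in $\mathcal F_{\kappa_0}$ and has positive definite $M(\theta_0,f)$, whatever $h$ is.

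### 3.5 Asymptotic analysis

Let $(\gamma_z)$ be centered Gaussian with covariance $\operatorname{diag}(f)-ff^\top$. With all quantities evaluated at $(\theta_0,f)$, define
$$Q(v)=\frac12v^\top Mv-\sum_{z\in\mathcal A}\gamma_zs_z^\top v+\sum_{z\in\mathcal T}\frac{(f_zs_z^\top v-\gamma_z)_+^2-(-\gamma_z)_+^2}{2f_z}.$$

**Theorem 1 (Range of validity of the plug-in estimator).**

*(i) Assume A.1–A.4. Let $f\in\mathcal F_\kappa$ and $\sum_za_z(\theta_0)<\infty$. Then $\sqrt N(\hat\theta_N-\theta_0)$ is tight. It converges in distribution to the minimizer of $Q$ if that minimizer is almost surely unique, as it is when $M$ is positive definite. If $\mathcal T=\emptyset$, the limit is $\mathrm N_d(0,\Sigma(\theta_0,f))$.*

*(ii) Assume A.1–A.5. Let $\theta$ be an interior point with $\sum_za_z(\theta)=\infty$. For every $\varepsilon\in(0,1)$ there is an $f=(1-\varepsilon)p(\theta)+\varepsilon h$ in $\mathcal F_{\kappa_0}$, with $\theta_0(f)=\theta$ and without ties, for which $\sqrt N(\hat\theta_N-\theta)$ is not tight.*

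The proposed estimator goes beyond this barrier.

**Theorem 2 (Risk bound and asymptotic normality).** *Assume A.1–A.4.*

*(i) There is a constant $C$, depending only on $c,d,K,\kappa$ and $\psi$, such that for every $N\ge1$,*
$$\sup_{f\in\mathcal F_\kappa}\mathbb E_f\|\tilde\theta_N-\theta_0(f)\|\le Cr_N^*.$$

*(ii) If $\Lambda^*<\infty$, then for every $f\in\mathcal F_\kappa$ without ties,*
$$\sqrt N(\tilde\theta_N-\theta_0)=M(\theta_0,f)^{-1}\sqrt N\sum_{z\in\mathcal A}s_z(\theta_0)(\hat f_z-f_z)+o_{\mathbb P}(1)\xrightarrow{\rm d}\mathrm N_d\big(0,\Sigma(\theta_0,f)\big).$$
*Moreover, $\Sigma(\bar\theta_N,\hat f)$ converges in probability to $\Sigma(\theta_0,f)$.*

At the model with $c>1$, both $M$ and $U$ equal the Fisher information. Thus the bias correction in part (ii) costs no first-order efficiency.

### 3.6 Optimality

**Theorem 3 (Lower bounds for all estimators).** *Assume A.1–A.5 and let $\kappa\le\kappa_0$.*

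*(i) For each $\varepsilon\in(0,1)$ there is a constant $b>0$, depending only on $c,d,K,\varepsilon$, such that for every $N\ge1$ and every estimator $T_N$,*
$$\sup_{f\in\mathcal F_\kappa(\varepsilon)}\mathbb E_f\|T_N-\theta_0(f)\|\ge b\,r_N^*.$$

*(ii) Suppose $\Lambda=\infty$ throughout a neighborhood of an interior point $\theta_*$, and let $(T_N)$ be any sequence of estimators. Then every $\ell^1$ neighborhood of $p(\theta_*)$ contains an $f\in\mathcal F_\kappa$ without ties for which $\sqrt N(T_N-\theta_0(f))$ is not tight.*

Theorems 2(i) and 3(i), together with (2), give the following characterization.

**Corollary 1.** *Assume A.1–A.5, $\kappa\le\kappa_0$ and $\varepsilon\in(0,1)$. The minimax risk over $\mathcal F_\kappa(\varepsilon)$ has exact order $r_N^*$, and $\tilde\theta_N$ attains this order. The minimax risk is $O(N^{-1/2})$ if and only if $\Lambda^*<\infty$.*

## 4 Examples

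Let $c>1$ and $\kappa\le\kappa_0$ in this section.

**Poisson counts.** Take the Poisson process of Welz (2024, Example 2), with intensity in a compact subinterval of $(0,\infty)$. The scores grow polynomially and $\sqrt{p_z}$ decays faster than exponentially, so $\sum_za_z<\infty$. Theorem 1(i) applies to every $f\in\mathcal F_\kappa$, with no moment or tail condition on the contamination.

**Large tables.** Consider models on $m$ cells that satisfy Assumption Set A and $\max_zp_z\le K/m$, with $K$ fixed. Cauchy–Schwarz and $\sum_{k\le m}1/\ell_k\lesssim m/\ell_m$ bound (1) from above. The bounds $\ell_k\le\ell_m$ and $\sum_zp_z\|s_z\|\ge1/K$ bound it from below. Hence
$$r_N^*\asymp\min\left\{1,\sqrt{\frac{m}{N\log m}}\right\}.$$
For instance, let $p_z=(1+\theta)/m$ on half of the cells and $(1-\theta)/m$ on the rest, with $|\theta|\le1/2$. If $N\le2m/(3c)$, every observed cell is clipped. The plug-in loss is then affine in $\theta$ and is minimized at an endpoint, even for clean data. In contrast, $\tilde\theta_N$ is uniformly consistent as soon as $N\log m/m\to\infty$.

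**A model between the two conditions.** Let $p_z(\theta)\propto(1+(-1)^z\theta)/(z\ell_z)^2$ for $z\ge1$ and $|\theta|\le1/2$. The score takes two nonzero values, so $a_z\asymp1/(z\ell_z)$ uniformly in $\theta$. Thus $\sum_za_z=\infty$ but $\Lambda^*<\infty$. The Gaussian limit fails for the plug-in estimator under arbitrarily small contamination without ties, while it holds for $\tilde\theta_N$.

**Power laws.** Let $p_z(\theta)\propto z^{-\theta}$ for $z\ge1$, on a compact subinterval of $(1,\infty)$. Then $a_z\asymp z^{-\theta/2}\log z$ for large $z$. Theorem 1(i) applies when $\theta_0>2$. Near any interior $\theta_*<2$, Theorem 3(ii) shows that every estimator fails to be root-$N$ consistent at some $f$.

## 5 Conclusion

Under the stated assumptions, $\sum_ka_{(k)}$ decides whether the plug-in estimator keeps the root-$N$ rate under all contamination. The smaller series $\sum_ka_{(k)}/\sqrt{\log(ek)}$ decides whether any estimator achieves that rate uniformly. One estimator attains the minimax rate and, when the smaller series is bounded and there are no ties, the usual Gaussian limit.

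The results concern the one-sided clipped loss and a fixed parameter dimension. The estimator uses the growth constant $\kappa$, and I have not studied its numerical performance. For pointwise rather than uniform root-$N$ estimation, I leave open the case in which $\Lambda$ is unbounded but is not identically infinite on any open set.

## Appendix: Proofs

Assumptions A.1–A.4 hold throughout. The positive constants $C$ and $b$ may change from line to line. In the lemmas they depend only on $c,d,K$ and the fixed function $\psi$, unless a subscript shows further dependence. A subscript $S\subset\mathcal Z$ restricts a sum to $S$. Likewise, $r_N(\theta;S)$ and $\Lambda(\theta;S)$ denote (1) computed from the cells in $S$. I write $p(S)=\sum_{z\in S}p_z$.

### Lemmas

**Lemma 1.** *Put $\omega(S)=\sup_\theta\sum_{z\in S}(p_z\|s_z\|^2+\|\nabla^2p_z\|)$. Then $\omega(\mathcal Z)\le C$, and $\omega(H^c)\to0$ as finite sets $H$ increase to $\mathcal Z$. Moreover:*

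*(a) $\nabla L=-G$, the map $G_S(\cdot,f)$ is $c\,\omega(S)$-Lipschitz, the map $r_N(\cdot;S)$ is $\omega(S)$-Lipschitz, and*
$$G(\theta+v,f)-G(\theta,f)=-\int_0^1M(\theta+uv,f)v\,du.$$

*(b) $\|G(\theta,f)-G(\theta,f')\|\le C\|f-f'\|_1^{1/2}$. For every nonnegative sequence $w$ and $t>0$, $\|G(\theta,tw)-G(\theta,w)\|\le C|t-1|$.*

*(c) $M$ and $U$ are jointly continuous, with the $\ell^1$ metric on densities, at every $(\theta,f)$ such that $f_z\ne cp_z(\theta)$ for all $z$.*

*(d) $\mathbb E|\min\{\hat f_z,t\}-\min\{f_z,t\}|\le2\sqrt{t/N}$ for all $t\ge0$.*

*Proof.* By Dini's theorem, $\sup_\theta p(H^c)\to0$. Cauchy–Schwarz and A.4 give $\omega(S)\le2(K\sup_\theta p(S))^{1/2}$, as well as uniform convergence of $\sum_z\|\nabla p_z\|$. This justifies the termwise operations below and gives $\sum_z\nabla p_z=0$ and $\sum_z\nabla^2p_z=0$.

(a) The identity $\rho(x)-x\rho'(x)=-\min\{x,c\}$ gives $\nabla L=-G$. Along a segment with direction $v$, the summand $\min\{f_z/p_z,c\}\nabla p_z$ is absolutely continuous. Where $f_z\ne cp_z$, its derivative is minus the $z$-th summand of $M$, applied to $v$. The same is true almost everywhere on $\{f_z=cp_z\}$, because the derivative of $p_z$ vanishes almost everywhere on a level set. That summand of $M$ has norm at most $c(p_z\|s_z\|^2+\|\nabla^2p_z\|)$.

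A summand of (1) equals $\|\nabla p_z\|\min\{1,(N\ell_kp_z)^{-1/2}\}$. Its derivative in a unit direction is at most $\|\nabla^2p_z\|+p_z\|s_z\|^2/2$ in absolute value.

(b) The difference of the two minima is at most $(cp_z|f_z-f_z'|)^{1/2}$ in the first case and $cp_z|t-1|$ in the second. Apply Cauchy–Schwarz.

(c) Each summand is continuous at such a point, and the tails of the series are uniformly small.

(d) The function $\varphi_{\sqrt t}$ is $2\sqrt t$-Lipschitz. For $f_z>0$ we have $\mathbb E(\hat f_z^{1/2}-f_z^{1/2})^2\le\operatorname{Var}(\hat f_z)/f_z\le1/N$. The case $f_z=0$ is trivial. ∎

Parts (a) and (c), together with (6), imply $M(\theta_0,f)\succeq2\kappa I$ for $f\in\mathcal F_\kappa$ without ties.

**Lemma 2.** *The function $g_{\tau,k}$ is even and $C\tau k^{1/4}\ell_k$-Lipschitz. For $\xi\sim\mathrm N(0,1)$,*
$$\sup_\mu|\mathbb Eg_{\tau,k}(\mu+\xi)-\varphi_\tau(\mu)|\le C\tau/\sqrt{\ell_k}.$$

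*Proof.* Let $\check\psi$ be the inverse Fourier transform of $\psi$. Convolving $D_k$ with the standard normal density gives $\sigma_k\check\psi(\sigma_k\,\cdot)$, which integrates to one. Since $\varphi_\tau$ is $2\tau$-Lipschitz, the bias is at most $2\tau\sigma_k^{-1}\int|u\check\psi(u)|\,du$.

By rescaling, $\int|D_k|$ is the $L^1$ norm of the inverse transform of $F(t)=\psi(t)e^{\sigma_k^2t^2/2}$. Cauchy–Schwarz and Plancherel bound it by
$$C(\|F\|_{L^2}+\|F'\|_{L^2})\le C(1+\sigma_k^2)e^{\sigma_k^2/2}\le Ck^{1/4}\ell_k.$$
This gives the Lipschitz constant. Evenness follows because $\varphi_\tau$ and $D_k$ are even. ∎

**Lemma 3.** *For every density $f$, every $\theta\in\Theta$, every $S\subset\mathcal Z$ and every $q\ge2$,*
$$\big(\mathbb E\|\hat G_S(\theta)-G_S(\theta,f)\|^q\big)^{1/q}\le C_q\,r_N(\theta)^{7/8}r_N(\theta;S)^{1/8}.$$

*Proof.* Extend the sample to an infinite independent sequence. Let $G_S^{\rm P}$ be the sum in (4), restricted to $S$, without the conditional expectation. Since $\mathbb P(N'\le N)\ge1/2$, Jensen's inequality reduces the claim to the same bound for $G_S^{\rm P}$ under the unconditional law. Under that law the $X_z$ are independent Poisson$(Nf_z/2)$ variables. By (5), we may take $Y_z=|\mu_z+\xi_z|$, with $\mu_z=\sqrt{Nf_z}$ and independent standard normal $\xi_z$. Note that $\varphi_{\tau_z}(\mu_z)/N=\min\{f_z,cp_z\}$.

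*Bias.* A ranked cell contributes at most $C\|s_z\|\min\{p_z,\sqrt{p_z/(N\ell_{k_z})}\}$. This follows from Lemma 2 if the cell is active, and from $\min\{f_z,cp_z\}\le cp_z$ otherwise. The ranks are distinct, so these contributions sum to at most $Cr_N(\theta;S)$.

List the unranked cells of $S$ by decreasing $p_z$. The $k$-th has $p_z\le\min\{1/k,N^{-2}\}$, so
$$Np_z\ell_k\le Np_z\log(e/p_z)\le(1+2\log N)/N\le2.$$
These cells therefore contribute at most $c\sum p_z\|s_z\|\le c\sqrt2\,r_N(\theta;S)$.

*Fluctuation.* Active cells satisfy $a_z^2/N\le\beta_z^2\ell_{k_z}$. By Lemma 2, $G_S^{\rm P}$ is a Lipschitz function of $(\xi_z)$ whose squared Lipschitz constant is at most
$$C\sum_{z\in S\text{ active}}\beta_z^2k_z^{1/2}\ell_{k_z}^3.$$
Using the first $k_z$ ranked cells as the list in (1) gives $\beta_z\le r_N(\theta)\sqrt{\ell_{k_z}}/k_z$. Using $z$ alone gives $\beta_z\le r_N(\theta;S)$. The last display is thus at most
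$$Cr_N(\theta)^{7/4}r_N(\theta;S)^{1/4}\sum_kk^{-5/4}\ell_k^4,$$
and the series converges. Gaussian concentration, applied to each coordinate, finishes the proof. ∎

**Lemma 4.** *Under A.5 there are constants $\varepsilon_0,\kappa_0,\eta_0>0$ such that the following holds for every $\theta\in\Theta$.*

*(a) If $\|f-p(\theta)\|_1\le\varepsilon_0$, then $L(\cdot,f)$ has a unique minimizer $\theta_0$ over $\Theta$. It satisfies (6) with $\kappa=\kappa_0$, the matrix $M(\theta_0,f)$ is positive definite, and $\|\theta_0-\theta\|\le\|G(\theta,f)\|/\kappa_0$.*

*(b) If $D\subset\mathcal Z$ has $p(D^c)\le\eta_0$, then every $y\in\mathbb R^{d+1}$ can be written as $\sum_{z\in D}t_zp_z(1,s_z)$ with $\sup_z|t_z|\le C\|y\|$.*

*Proof.* Differentiating A.5 gives
$$\sum_zp_z|v^\top s_z|\ge\|v\|/K\tag{7}$$
at interior points, and hence on $\Theta$ by continuity. So the Fisher information $J$ satisfies $J\succeq K^{-2}I$.

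(a) At any $\theta'$, write $x_z=f_z/p_z$. Then
$$M-J=\sum_z(x_z\mathbb 1\{x_z<c\}-1)p_zs_zs_z^\top-\sum_z(\min\{x_z,c\}-1)\nabla^2p_z.$$
Because $c>1$, both coefficients are bounded in absolute value by $C|x_z-1|^{1/2}$. Thus $\|M-J\|\le C\|f-p(\theta')\|_1^{1/2}$. For small constants $\delta_0$ and $\varepsilon_0$, it follows that $M\succeq I/(2K^2)$ on $B=\{\theta'\in\Theta:\|\theta'-\theta\|\le\delta_0\}$. The minimizer $\theta_0$ over $B$ therefore satisfies (6) on $B$.

Next, $b(x-1)^2/(1+x)\le\rho(x)-x+1\le C|x-1|$. By Cauchy–Schwarz,
$$b\|f-p(\theta')\|_1^2\le L(\theta',f)\le C\|f-p(\theta')\|_1.$$
After decreasing $\varepsilon_0$, A.5 gives $L(\theta',f)-L(\theta,f)\ge b\|\theta'-\theta\|^2$ outside $B$. There $\|\theta'-\theta_0\|\le2\|\theta'-\theta\|$, so (6) holds on all of $\Theta$. Finally, convexity on $B$ gives
$$\kappa_0\|\theta-\theta_0\|^2\le L(\theta,f)-L(\theta_0,f)\le\|G(\theta,f)\|\,\|\theta-\theta_0\|.$$

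(b) By (7) and $\sum_zp_zs_z=0$,
$$\sum_zp_z|u+v^\top s_z|\ge\max\{|u|,\|v\|/K-|u|\}\ge b\|(u,v)\|.$$
Deleting $D^c$ lowers the left side by at most $C\sqrt{\eta_0}\|(u,v)\|$. What remains is the support function of the compact convex set $\{\sum_{z\in D}t_zp_z(1,s_z):|t_z|\le1\}$. For small $\eta_0$, this set therefore contains a ball of radius $b/2$ about zero. ∎

The next lemma obtains two priors from a windowed Whittaker–Shannon interpolation formula.

**Lemma 5.** *For $\tau>0$ and $0<\lambda\le1$ there are laws $\pi^+$ and $\pi^-$ for a variable $\mu\ge0$ such that:*

*(a) $\mathbb E_+\mu^2=\mathbb E_-\mu^2\le C\tau^2$ and $\mathbb E_\pm(\mu^2-\tau^2)^2\le C\tau^2$;*

*(b) $\mathbb E_+\varphi_\tau(\mu)-\mathbb E_-\varphi_\tau(\mu)\ge b\min\{\tau^2,\tau\lambda\}$;*

*(c) the two mixtures of Poisson$(\mu^2/2)$ laws are within $Ce^{-b/\lambda^2}$ in total variation.*

*Proof.* Let $x=\tau/\lambda$. After decreasing $\lambda$ by a factor of at most three, we may assume that $x\le1/2$ or $x\in\{3/2,5/2,\dots\}$. Define
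$$B(u)=\left(\frac{\sin(u/2)}{u/2}\right)^6,\qquad\alpha_j=B(x-j)\frac{\sin\pi(x-j)}{\pi(x-j)},\qquad\nu=\delta_\tau-\sum_{j\in\mathbb Z}\alpha_j\delta_{|j|\lambda},$$
where $\delta_t$ is the point mass at $t$.

Let $F$ be even and entire, with at most quadratic growth on horizontal strips. The function
$$\zeta\mapsto\frac{F(\lambda\zeta)B(\zeta-x)\sin\pi x}{(\zeta-x)\sin\pi\zeta}$$
has residue $F(\tau)$ at $x$ and residue $-\alpha_jF(j\lambda)$ at each integer $j$. Integrate it over rectangles with horizontal sides $\operatorname{Im}\zeta=\pm y$ and vertical sides at half-integers tending to infinity. For $y\ge1/20$ this gives
$$\Big|\int F\,d\nu\Big|\le Ce^{-(\pi-3)y}\int\frac{\max_\pm|F(\lambda(u\pm iy))|}{|u-x+iy|^7}\,du.\tag{8}$$
Letting $y\to\infty$ shows that $\nu$ annihilates $1$ and $\mu^2$. Since $\tau\notin\lambda\mathbb Z$, the positive and negative parts of $\nu$ have a common mass in $[1,C]$. Normalize them to obtain $\pi^\pm$.

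For (c), let $F(\mu)=e^{-\mu^2/2}\sum_{n\in A}(\mu^2/2)^n/n!$, where $A$ is any set of nonnegative integers. For complex $\mu$,
$$|F(\mu)|\le e^{(|\mu|^2-\operatorname{Re}\mu^2)/2}=e^{(\operatorname{Im}\mu)^2}.$$
Taking $y=(\pi-3)/(2\lambda^2)$ in (8) gives the bound $C\exp\{-(\pi-3)^2/(4\lambda^2)\}$.

For (a), it suffices to show
$$\int|\mu^2-\tau^2|\,d|\nu|\le C\tau^2,\qquad\int(\mu^2-\tau^2)^2\,d|\nu|\le C\tau^2\lambda^2.$$
If $x\ge3/2$, both follow from $|\alpha_j|\le C|x-j|^{-7}$ and $|j^2-x^2|\le Cx|x-j|^2$. If $x\le1/2$, they follow from $|\alpha_0|\le1$ and, for $j\ge1$,
$$|\alpha_j+\alpha_{-j}|=\frac{\sin\pi x}{\pi}\left|\frac{B(j+x)}{j+x}-\frac{B(j-x)}{j-x}\right|\le Cx^2j^{-7}.$$

For (b), $\sum_j\alpha_j=1$ gives $\int\varphi_\tau\,d\nu=\lambda^2\sum_{|j|<x}\alpha_j(x^2-j^2)$. If $x\le1/2$, this equals $\alpha_0\tau^2\ge\tau^2/2$. Otherwise it equals
$$\frac{\lambda^2}\pi\sum_{\substack{u=1/2,\,3/2,\dots\\u<2x}}\sin(\pi u)B(u)(2x-u)\ \ge\ \frac{\lambda^2(2x-1/2)}\pi\Big(B(\tfrac12)-\sum_{n\ge0}B(2n+\tfrac32)\Big).$$
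Here $B(1/2)>0.93$, $B(3/2)<0.57$, and the remaining terms sum to at most $\sum_{n\ge1}(4/(4n+3))^6<0.04$. The right side is therefore at least $0.3\,\tau\lambda/\pi$. ∎

For the last lemma, put $\varsigma=\min\{1,c-1\}/2$ and $\varepsilon_1=\min\{\varepsilon_0,\varsigma\eta_0\}/2$. If $\|f^\circ-p\|_1\le\varepsilon_1$, Markov's inequality shows that
$$D^\circ=\{z:|f_z^\circ/p_z-1|\le\varsigma\}\quad\text{satisfies}\quad p(\mathcal Z\setminus D^\circ)\le\eta_0/2.\tag{9}$$

**Lemma 6.** *Assume A.5. For each $\varepsilon\in(0,1)$ there are constants $b_\varepsilon\in(0,1)$ and $C_\varepsilon$ with the following property. Let $\theta$ be an interior point at distance $\varrho$ from the boundary of $\Theta$, and write $p=p(\theta)$. Let $f^\circ$ be a density with $\|f^\circ-p\|_1\le\varepsilon_1$ and $G(\theta,f^\circ)=0$. Suppose*
$$C_\varepsilon N^{-1/2}\le\delta\le b_\varepsilon\min\{\varrho,r_N(\theta)\}.$$
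*Then for every estimator $T_N$ there is an $f\in\mathcal F_{\kappa_0}$ such that*
$$\|f-f^\circ\|_1\le\varepsilon,\qquad f\ge(1-\varepsilon)\min\{f^\circ,p\},\tag{10}$$
*and $\mathbb P_f(\|T_N-\theta_0(f)\|>b_\varepsilon\delta)\ge1/4$.*

*Proof.* We may assume $\varepsilon\le\varepsilon_0/2$. I first choose $\eta>0$ small in terms of $\varepsilon$, then $b_\varepsilon$ small, and finally $C_\varepsilon$ large. Since $r_N(\theta)\le C$, the last choice also makes $N$ large.

*Selecting cells.* Take a list whose sum in (1) is at least $r_N(\theta)/2$. Let $k(z)$ be the position of a listed cell and $e_z$ its summand. At most $2/\eta$ cells have $p_z+f_z^\circ>\eta$. By Cauchy–Schwarz they contribute at most $C(\eta N)^{-1/2}\le r_N(\theta)/4$. Group the other listed cells greedily into at most $3/\eta$ sets, each of $(p+f^\circ)$-mass at most $2\eta$. One of these sets, $S$, has $\sum_{z\in S}e_z\ge\eta r_N(\theta)/12$.

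*Choosing priors.* For $z\in S$, put $w_z=p_z+\mu_z^2/(4N)$, with independent $\mu_z$. Apply Lemma 5 with $\tau^2=4N(c-1)p_z$ and $\lambda=\lambda_0/\sqrt{\ell_{k(z)}}$. Fix the constant $\lambda_0$ so small that the bounds in Lemma 5(c) sum to at most $0.05$ over all positions $k\ge1$.

Since $\min\{w_z,cp_z\}=p_z+\varphi_\tau(\mu_z)/(4N)$, its two prior means differ by at least $be_z/\|s_z\|$ whenever $s_z\neq0$. Label the priors of each cell as $\pi_z^0,\pi_z^1$ according to the sign of one coordinate of $s_z$. For the best of the $d$ coordinates, the vector
$$V=\sum_{z\in S}s_z\big(\mathbb E_1\min\{w_z,cp_z\}-\mathbb E_0\min\{w_z,cp_z\}\big)$$
satisfies $\|V\|\ge b\eta r_N(\theta)\ge\delta$. Replace each $\pi_z^1$ by $(1-t)\pi_z^0+t\pi_z^1$ with $t=\delta/\|V\|$. Then $\|V\|=\delta$, and parts (a) and (c) of Lemma 5 are preserved. In particular, $\mathbb E_0w_z=\mathbb E_1w_z\le Cp_z$ and $\operatorname{Var}_iw_z\le Cp_z/N$ for $i=0,1$.

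*Balancing.* The vector
$$y=-\sum_{z\in S}\Big(\mathbb E_0w_z-f_z^\circ,\ s_z\big[\mathbb E_0\min\{w_z,cp_z\}-\min\{f_z^\circ,cp_z\}\big]\Big)$$
has norm at most $C\sqrt\eta$. By (9), Lemma 4(b) applies to $D=D^\circ\setminus S$. It represents $y$ with coefficients $|t_z|\le C\sqrt\eta\le\varsigma$. Put $w_z=f_z^\circ+t_zp_z$ on $D$ and $w_z=f_z^\circ$ outside $S\cup D$. On $D$, both $f_z^\circ$ and $w_z$ lie in $[0,cp_z]$. Hence $W=\sum_zw_z$ has mean one under both priors, and
$$\mathbb E_0G(\theta,w)=0,\qquad\mathbb E_1G(\theta,w)=V.$$

*Separating the estimands.* Put $f=w/W$. The variances of $W$ and of the coordinates of $G(\theta,w)$ are at most $C/N$. By Chebyshev's inequality and Lemma 1(b), under prior $i$ there is an event of probability at least $0.95$ on which
$$|W-1|+\|G(\theta,f)-iV\|\le CN^{-1/2}.$$
On this event $\sum_{z\in S}w_z\le C\eta+|W-1|$, so $\|f-f^\circ\|_1\le C(\sqrt\eta+N^{-1/2})$. Also $w\ge(1-C\sqrt\eta)\min\{f^\circ,p\}$. Thus (10) holds.

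Lemma 4(a) now gives $\|\theta_0(f)-\theta\|\le2\delta/\kappa_0<\varrho$, so $f\in\mathcal F_{\kappa_0}$. Under prior 0 it gives $\|\theta_0(f)-\theta\|\le CN^{-1/2}$. Under prior 1, the Lipschitz property of $G$ and $G(\theta_0(f),f)=0$ give $\|\theta_0(f)-\theta\|\ge b\delta$. These two ranges are more than $2b_\varepsilon\delta$ apart.

*Testing.* Observe independent Poisson$(2Nw_z)$ counts. Their laws under the two priors are within $0.05$ in total variation. Indeed, the counts outside $S$ have the same law under both priors, and those in $S$ are the mixtures of Lemma 5 plus independent Poisson$(2Np_z)$ variables. So the two error probabilities of any test sum to at least $0.95$.

On the event above, the total count is at least $N$ with conditional probability at least $0.95$. The first $N$ points in a random ordering are then independent draws from $f$. If the lemma failed, thresholding $\|T_N-\theta\|$ would give a test with each error probability at most $0.05+0.05+0.25$. This is a contradiction. ∎

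### Proof of Theorem 1

Constants in this proof may depend on the model and on the parameter point.

**Part (i).** For finite $H$, Lemma 1(d) gives
$$\sqrt N\,\mathbb E\|G_{H^c}(\theta_0,\hat f)-G_{H^c}(\theta_0,f)\|\le2\sqrt c\sum_{z\notin H}a_z(\theta_0).\tag{11}$$
Choose $H$ with $2c\,\omega(H^c)\le\kappa$. The cells in $H$ contribute $O_{\mathbb P}(N^{-1/2})$ to $G(\theta,\hat f)-G(\theta,f)$, uniformly in $\theta$. By (11) and Lemma 1(a), uniformly in $\theta$,
$$\|G(\theta,\hat f)-G(\theta,f)\|\le O_{\mathbb P}(N^{-1/2})+\kappa\|\theta-\theta_0\|.$$
Integrate from $\theta_0$ to $\hat\theta_N$, and use (6) and $L(\hat\theta_N,\hat f)\le L(\theta_0,\hat f)$. With $t=\|\hat\theta_N-\theta_0\|$, this gives $\kappa t^2\le O_{\mathbb P}(N^{-1/2})t+\kappa t^2/2$. Tightness follows.

Since $G(\theta_0,f)=0$, we can write
$$\Gamma_N(v):=\sqrt N\,G(\theta_0+v/\sqrt N,\hat f)=\sqrt N\big[G(\theta_0+v/\sqrt N,\hat f)-G(\theta_0,f)\big].$$
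Apply the multinomial central limit theorem and the directional delta method to finitely many summands. At a tied cell, the scaled increment of $\min\{\hat f_z,cp_z\}$ has limit $\min\{\gamma_z,f_zs_z^\top v\}$. The summands therefore converge jointly to those of
$$\Gamma(v)=\sum_{z\in\mathcal A}s_z\gamma_z-Mv-\sum_{z\in\mathcal T}s_z(f_zs_z^\top v-\gamma_z)_+.$$
In both $\Gamma_N(v)$ and $\Gamma(v)$, the cells outside $H$ contribute at most $C\sum_{z\notin H}a_z(\theta_0)+C\omega(H^c)\|v\|$ in expected norm. This tends to zero as $H$ increases, so the finite-dimensional distributions converge. The processes share a deterministic Lipschitz constant, so they converge in distribution uniformly on compact sets. Consequently,
$$N\big[L(\theta_0+v/\sqrt N,\hat f)-L(\theta_0,\hat f)\big]=-\int_0^1v^\top\Gamma_N(uv)\,du$$
converges in the same sense to $-\int_0^1v^\top\Gamma(uv)\,du=Q(v)$.

By the argmin theorem (Van der Vaart & Wellner, 1996, Theorem 3.2.2), tight minimizers of such processes converge in distribution to the minimizer of the continuous limit, if it is almost surely unique. If $M$ is positive definite, then $Q$ is strongly convex. If $\mathcal T=\emptyset$, then $M\succeq2\kappa I$ and the minimizer is $M^{-1}\sum_{z\in\mathcal A}s_z\gamma_z\sim\mathrm N_d(0,\Sigma)$.

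**Part (ii).** By Lemma 4(b), the vectors $(1,s_z)$ over some finite set $D$ span $\mathbb R^{d+1}$. Take a finite $H\supset D$, and give $\mathcal X=[1,c]^{\mathcal Z\setminus H}$ the product topology. For $x\in\mathcal X$, put $f_z^x=x_zp_z$ outside $H$ and $f_z^x=(1+t_z)p_z$ on $H$. Here $t$ is supported on $D$ and solves
$$\sum_{z\in D}t_zp_z(1,s_z)=-\sum_{z\notin H}(x_z-1)p_z(1,s_z)$$
through a fixed linear right inverse.

Take $H$ so large that $cp_z\le1/2$ outside $H$ and that, for all $x$, $|t_z|\le\min\{\varepsilon,\varsigma\}$ and $\|f^x-p\|_1\le\varepsilon_0$. Then $f^x$ is a density, $(1-\varepsilon)p\le f^x\le cp$, and $G(\theta,f^x)=0$. So $f^x$ has the required mixture form. By Lemma 4(a), $f^x\in\mathcal F_{\kappa_0}$ and $\theta_0(f^x)=\theta$.

Let $B_z(y)=\mathbb E(\operatorname{Bin}(N,y)/N-cp_z)_+$. Then
$$m_N(x):=\mathbb E_{f^x}G(\theta,\hat f)=-\sum_zs_zB_z(f_z^x),$$
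which is continuous in $x$ by dominated convergence. As the Bernstein polynomial of a convex function, $B_z$ is convex, and $B_z(0)=0$. For $z\notin H$ it follows that
$$B_z(cp_z)-B_z(p_z)\ge(1-1/c)B_z(cp_z)\ge b\min\{p_z,\sqrt{p_z/N}\}.\tag{12}$$
For the last step, a centered binomial variable $\Xi$ with variance $\sigma^2$ has $\mathbb E\Xi^4\le\sigma^2+3\sigma^4$. Hölder's inequality then gives $2\mathbb E\Xi_+=\mathbb E|\Xi|\ge\sigma^2/\sqrt{1+3\sigma^2}$.

Every nonempty open subset of $\mathcal X$ contains a cylinder that fixes only finitely many coordinates. In such a cylinder, start with all free coordinates equal to one. Then raise to $c$ those at which a chosen coordinate of $s_z$ has a chosen sign. Summing (12) over the $2d$ choices shows that the supremum of $\sqrt N\|m_N\|$ over the cylinder is at least
$$b\sum_{z\text{ free}}\min\{\sqrt Np_z\|s_z\|,a_z\},$$
which tends to infinity. The closed sets $\{x:\sup_N\sqrt N\|m_N(x)\|\le n\}$, $n\ge1$, are therefore nowhere dense. So are the sets $\{x:x_z=c\}$. Baire's theorem gives an $x$ outside all of them. For this $x$, the density $f^x$ has no ties and $\sqrt Nm_N(x)$ is unbounded.

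Replacing an observation $z$ by $z'$ changes $G(\theta,\hat f)$ by at most $(\|s_z\|+\|s_{z'}\|)/N$. Since $f^x\le cp$, the Efron–Stein inequality gives $\mathbb E\|G(\theta,\hat f)-m_N(x)\|^2\le C/N$. Hence $\sqrt NG(\theta,\hat f)$ is not tight.

Finally, $\|G(\theta,\hat f)\|\le C\|\hat\theta_N-\theta\|$. If $\hat\theta_N$ is interior, this follows from $G(\hat\theta_N,\hat f)=0$ and Lemma 1(a). Otherwise it follows because $G$ is bounded and $\theta$ is interior. ∎

### Proof of Theorem 2

**Part (i).** Constants may now depend on $\kappa$. Let $\delta=r_N^*$, and choose $\theta_1\in\mathcal G$ within $\delta$ of $\theta_0$. For $\theta\in\mathcal G$, write $t_\theta=\|\theta-\theta_1\|$. If $\theta\ne\theta_1$, then $t_\theta\ge\delta$, and the population counterpart of $\hat\Delta(\theta,\theta_1)$ satisfies
$$\Delta(\theta,\theta_1)=\frac{L(\theta,f)-L(\theta_1,f)}{t_\theta}\ge\frac\kappa2t_\theta-C\delta.$$
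This uses (6) and $L(\theta_1,f)-L(\theta_0,f)\le C\delta^2$. Set $\Delta(\theta_1,\theta_1)=0$, and define
$$E_\theta=|\hat\Delta(\theta,\theta_1)-\Delta(\theta,\theta_1)|+\|\hat G(\theta)-G(\theta,f)\|,\qquad R=\max_{\theta\in\mathcal G}(E_\theta-\kappa t_\theta/4)_+.$$
Lemma 3 and Minkowski's integral inequality give $\mathbb EE_\theta^q\le C\delta^q$ for $q=d+3$. At most $(2j+3)^d$ grid points have $j\delta\le t_\theta<(j+1)\delta$. Since $(x-a)_+\le x^q/a^{q-1}$ for $x\ge0$ and $a>0$,
$$\mathbb ER\le C\delta+C\delta\sum_{j\ge1}j^{d}j^{-(d+2)}\le C\delta.$$

For all $\theta\in\mathcal G$ we have $\hat\Delta(\theta,\theta_1)\ge\kappa t_\theta/4-C\delta-R$. By antisymmetry, $\max_\theta\hat\Delta(\theta_1,\theta)\le C\delta+R$. The definition of $\bar\theta_N$ then gives
$$\kappa t_{\bar\theta_N}/4-C\delta-R\le\hat\Delta(\bar\theta_N,\theta_1)\le C\delta+R.$$
Thus $\mathbb E\|\bar\theta_N-\theta_0\|\le C\delta$. Finally,
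$$\kappa\|\tilde\theta_N-\bar\theta_N\|\le\|\hat G(\bar\theta_N)\|\le C\|\bar\theta_N-\theta_0\|+\kappa t_{\bar\theta_N}/4+R,$$
and the right side has expectation at most $C\delta$.

**Part (ii).** Let $\theta_N=\theta_0+O(N^{-1/2})$ be deterministic. I first show that
$$\hat G(\theta_N)-G(\theta_N,f)=\sum_{z\in\mathcal A}s_z(\theta_0)(\hat f_z-f_z)+o_{\mathbb P}(N^{-1/2}).\tag{13}$$

*Tail cells.* For finite $H$, Lemma 1(a) gives
$$\sqrt Nr_N(\theta_N;H^c)\le\Lambda(\theta_0;H^c)+\omega(H^c)\sqrt N\|\theta_N-\theta_0\|.$$
If $H$ contains the $j$ cells with the largest $a_z(\theta_0)$, then $\Lambda(\theta_0;H^c)\le\sum_ka_{(k+j)}/\sqrt{\ell_k}$. This tends to zero as $j\to\infty$, by dominated convergence. Also $\sqrt Nr_N(\theta_N)\le\Lambda^*$. By Lemma 3, the contribution of $H^c$ to the left side of (13), multiplied by $\sqrt N$, is therefore uniformly small in $L^2$ for large $H$. The corresponding contribution to the linear term has second moment at most $c\,\omega(H^c)$. It thus suffices to prove (13) cell by cell.

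*A fixed cell.* If $s_z(\theta_0)=0$, then $r_N(\theta_N;\{z\})=o(N^{-1/2})$, and Lemma 3 gives the claim. Otherwise, $z$ is eventually active and $\sqrt N\beta_z$ is bounded away from zero. The inequality $k_z/\sqrt{\ell_{k_z}}\le r_N(\theta_N)/\beta_z$ shows that its rank is bounded. So only finitely many kernels $D_k$ occur, and each is a Schwartz function.

Write $\mu=\sqrt{Nf_z}$ and $\tau=\sqrt{Ncp_z(\theta_N)}$. As there is no tie, $\tau/|\tau-\mu|$ is eventually bounded. For all $v\in\mathbb R$,
$$|\varphi_\tau(\mu+v)-(\mu+v)^2|\le\frac{\tau^2v^2}{(\tau-\mu)^2}\ \text{ if }\mu<\tau,\qquad|\varphi_\tau(\mu+v)-\tau^2|\le\frac{\tau^2v^2}{(\tau-\mu)^2}\ \text{ if }\mu>\tau.$$
Indeed, both left sides vanish unless $|v|\ge|\tau-\mu|$, and they are at most $(\mu+|v|)^2$ and $\tau^2$, respectively.

Put $v=\xi-u$ and integrate against the even kernel $D_{k_z}(u)$, which has integral one. Up to a remainder bounded in $L^2$, $g_{\tau,k_z}(Y_z)$ then equals $Y_z^2$ if $z\in\mathcal A$, and $\tau^2$ otherwise. The conditional expectation in (4) keeps this remainder bounded in $L^2$. Moreover,
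$$\mathbb E[Y_z^2\mid\hat f,N'\le N]=1+2\hat f_z\,\mathbb E[N'\mid N'\le N]=N\hat f_z+O(1).$$
So the coefficient of $s_z(\theta_N)$ in (4) is $\hat f_z+O_{\mathbb P}(1/N)$ for $z\in\mathcal A$, and $cp_z(\theta_N)+O_{\mathbb P}(1/N)$ otherwise. This proves (13).

*The Newton step.* By (2), the grid spacing $r_N^*$ has exact order $N^{-1/2}$, and the proof of part (i) gives $\bar\theta_N-\theta_0=O_{\mathbb P}(N^{-1/2})$. For each fixed $t$, a ball of radius $t/\sqrt N$ contains a bounded number of grid points. A union bound therefore extends (13) to $\theta_N=\bar\theta_N$.

By Lemma 1(a) and (c),
$$G(\bar\theta_N,f)=-M(\theta_0,f)(\bar\theta_N-\theta_0)+o_{\mathbb P}(N^{-1/2}).$$
Since $\|\hat f-f\|_1\to0$ almost surely, Lemma 1(c) also gives consistency of $M(\bar\theta_N,\hat f)$ and $U(\bar\theta_N,\hat f)$. Because $M(\theta_0,f)\succeq2\kappa I$, the eigenvalue floor is inactive with probability tending to one. Substituting into the definition of $\tilde\theta_N$ gives the expansion. The central limit theorem applies because $\sum_{z\in\mathcal A}f_z\|s_z\|^2\le c\,\omega(\mathcal Z)$. ∎

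### Proof of Theorem 3

**Part (i).** Let $C'$ be a large constant depending on $c,d,K,\varepsilon$.

Suppose first that $r_N^*\le C'/\sqrt N$. Take two interior points $\theta,\theta'$ at distance $b/\sqrt N$. By Lemma 4(a), $p(\theta)$ and $p(\theta')$ belong to $\mathcal F_{\kappa_0}(\varepsilon)$, with estimands $\theta$ and $\theta'$. By A.4, their squared Hellinger distance is at most $Cb^2/N$. For small $b$, the two sample laws are within $1/2$ in total variation. The two-point testing bound gives a maximal risk of at least a constant times $N^{-1/2}$, as required.

Now suppose that $r_N^*>C'/\sqrt N$. Choose $\theta_1$ with $r_N(\theta_1)\ge3r_N^*/4$, and let $\theta_c$ be the center of the ball in A.2. Put $\theta=(1-u)\theta_1+u\theta_c$ with $u=br_N^*\le1$. By A.5, $\Theta$ has diameter at most $2K$. For small $b$, Lemma 1(a) thus gives $r_N(\theta)\ge r_N^*/2$. By convexity, $\theta$ is at distance $\varrho\ge u/K$ from the boundary.

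Apply Lemma 6 with $f^\circ=p(\theta)$ and $\delta=b_\varepsilon\min\{\varrho,r_N(\theta)\}$. This $\delta$ is at least a constant times $r_N^*$, so it is admissible when $C'$ is large. The resulting $f$ satisfies $f\ge(1-\varepsilon)p(\theta)$ and hence has the form (3). The risk at $f$ is at least $b_\varepsilon\delta/4$.

**Part (ii).** Let $\mathcal B$ be a small open $\ell^1$ ball of densities around $p(\theta_*)$. It is a Baire space. By Lemmas 1(b) and 4(a), every $f\in\mathcal B$ lies in $\mathcal F_{\kappa_0}$ and satisfies $\Lambda(\theta_0(f))=\infty$ and $\|f-p(\theta_0(f))\|_1\le\varepsilon_1$. The same lemmas, applied at $\theta_0(f)$, show that $\theta_0$ is continuous on $\mathcal B$.

For $n\ge1$, define
$$\mathcal E_n=\big\{f\in\mathcal B:\mathbb P_f\big(\sqrt N\|T_N-\theta_0(f)\|>n\big)\le1/5\text{ for all }N\big\}.$$
Each $\mathcal E_n$ is closed in $\mathcal B$ by Fatou's lemma. It also has empty interior. To see this, apply Lemma 6 at any $f^\circ\in\mathcal B$, with $\theta=\theta_0(f^\circ)$, arbitrarily small $\varepsilon$, and $\delta=\max\{C_\varepsilon,n/b_\varepsilon\}/\sqrt N$. By (2), this $\delta$ is admissible for large $N$.

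For each $z$, the closed set $\{f\in\mathcal B:f_z=cp_z(\theta_0(f))\}$ has empty interior as well. Given $f^\circ$ in this set, add a small mass $t>0$ to cell $z$, which lies outside the set $D^\circ$ of (9). Compensate on $D^\circ$ by Lemma 4(b) with $y=(-t,0)$. The new density $f$ still has $G(\theta_0(f^\circ),f)=0$. By Lemma 4(a) its estimand is unchanged, so $z$ is no longer tied.

Baire's theorem gives an $f\in\mathcal B$ outside all these sets. This $f$ has no ties. Tightness of $\sqrt N(T_N-\theta_0(f))$ would place it in some $\mathcal E_n$, so the sequence is not tight. ∎
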